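# The Optimal Sample Size for Stable Decisions in Data-Driven Pricing with Decision-Dependent Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much historical data is needed to locate the stable point of a strongly convex decision-dependent problem, such as newsvendor pricing with price-adjustment cost. Liu and Zhang (2023) bound the distance from their approximate gradient descent (AGD) iterates to this point, for an unspecified sample size. We first design a Barycentric Cutting (BC) algorithm, which solves a few weighted sample problems and lets the data select one of them. We then prove an explicit sample bound for every contraction ratio $\rho<1$, allowing constraints and nonsmooth costs. A matching lower bound shows that it is optimal in accuracy, confidence, demand range, curvature and sensitivity simultaneously, with no logarithmic gap. With $d$ decisions and $m$ features, accuracy $r$ takes on the order of $r^{-(d+m+2)}(1-\rho)^{-(d+3)/2-m}$ observations as $\rho\to1$. This saves a factor $(1-\rho)^{-(d+1)/2}$ over the guarantee obtained by estimating the gradient uniformly. Finally, we show that for $d\ge2$, AGD with nearest-neighbor or kernel weights needs a larger order of data even to move reliably in the right direction.

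## 1. Introduction

A firm that changes its prices also changes the demand it faces. A natural target in this situation is a *stable point*, a decision that is optimal for the demand distribution it induces. When the cost is strongly convex and demand is not too sensitive, the best-response map is a contraction with some ratio $\rho<1$, and the stable point is its fixed point (Perdomo et al. 2020).

In many applications the manager cannot experiment with prices and has only a record of past decisions, features and demands. Liu and Zhang (2023) proposed AGD for this setting. Their Theorem 3 bounds the distance to the stable point by a geometrically decaying term plus a term proportional to the uniform error $\xi$ of the approximate gradient, once the sample size exceeds some $N_0$.

That theorem leaves two gaps. First, it requires $\gamma-\epsilon L\ge2L\sqrt{1+\epsilon^2}$, where $\gamma$, $L$ and $\epsilon$ are the strong convexity, smoothness and sensitivity constants. Since $\gamma\le L$, this condition cannot hold. The analyses of Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023) show that the appropriate condition is $\rho<1$. Second, $N_0$ is not quantified, so the manager cannot tell whether a given record is long enough.

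The second gap is the difficult one. A gradient error $\xi$ becomes a decision error of order $\xi/(1-\rho)$. This suggests using only observations whose decisions lie within about $(1-\rho)r$ of the current point. We find that the informative region is much larger: it is an ellipsoid of length about $r$ and width about $r\sqrt{1-\rho}$. Its orientation is unknown, however, and a union bound over orientations loses a logarithmic factor. In this work we give an algorithm that avoids this loss, and we prove that no estimator does better.

### 1.1. Model and Approach Overview

The decision $x$ has dimension $d$ and the feature $z$ has dimension $m$. The cost $l(x,D)$ is $\gamma$-strongly convex in $x$, and its slope in $x$ changes with demand at rate at most $\beta$. Demand has range $\Delta$. Its distribution has sensitivity $\epsilon$ to the decision and $\epsilon_z$ to the feature. Section 3.1 states these conditions formally. Put

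$$
\rho=\frac{\epsilon\beta}{\gamma},\qquad \rho_z=\frac{\epsilon_z\beta}{\gamma},\qquad \sigma=\frac{\beta\Delta}{\gamma},\qquad \alpha=1-\rho ,
$$

and define

$$
\Lambda(r)=\Big(\frac{\sigma}{\alpha r}\Big)^{2}\Big(1+\frac{\rho}{r}\Big)\Big(1+\frac{\rho}{r\sqrt\alpha}\Big)^{d-1}\Big(1+\frac{\rho_z}{\alpha r}\Big)^{m}. \tag{1}
$$

We make three contributions.

1. The BC algorithm finds the stable point to accuracy $r$, with probability $1-\delta$, from $O(\Lambda(r)\log(1/\delta))$ observations (Theorem 1). It solves logarithmically many convex programs.

2. Every estimator needs $\Omega(\Lambda(r)\log(1/\delta))$ observations, even for a quadratic cost and scalar demand (Theorem 2).

3. For $d\ge2$ and $\rho\ge1/2$, AGD with nonnegative weights built from past decisions and features can still move away from the stable point when the sample size is of order $\Lambda(r)/\sqrt\alpha$ (Theorem 3).

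For comparison, fix $\sigma,\rho_z>0$ and let $\rho\ge1/2$. Combining existing convergence theory with a uniform kernel estimate of the gradient calls for $(\alpha r)^{-(d+m+2)}$ observations, times a logarithm. Formula (1) is of order $r^{-(d+m+2)}\alpha^{-(d+3)/2-m}$. The power of $r$ is the classical nonparametric one. What is new is the exact joint dependence on the parameters.

Section 2 describes the model and the algorithm. Section 3 gives the matching bounds, Section 4 compares BC with AGD, and Section 5 concludes. The E-Companion contains the proofs.

### 1.2. Relevant Literature

Our work draws on three streams: *decision-dependent optimization*, *passive stochastic approximation* and *cutting-plane methods*.

*Decision-dependent optimization.* Perdomo et al. (2020) introduced stable points and the contraction argument. Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023) analyzed gradient methods for $\rho<1$. Khorsandi et al. (2025) proved lower bounds for retraining, and Farina and Perdomo (2026) obtained stable mixtures from no-regret algorithms. All of these observe the distribution at decisions that the algorithm chooses. For historical data, Bertsimas and Kallus (2020) introduced the weighted approximation on which Liu and Zhang (2023) build. Cao et al. (2021) gave non-asymptotic regret bounds, and Sun and Yu (2026) gave mixed-integer formulations with consistency guarantees. The last two works concern minimization of an estimated objective, whereas we study the minimax sample size for the stable point.

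*Passive stochastic approximation.* Härdle and Nixdorf (1987) and Nazin et al. (1989, 1992) estimated the root of a regression function from uncontrolled observations, and the latter obtained optimal rates in the sample size. Akhavan et al. (2022) estimated the minimizer of a strongly convex regression function and tracked the dependence on its curvature. These are the closest statistical results. In our problem the expected gradient, when it exists, need not be the gradient of any function.

*Cutting-plane methods.* Sikorski et al. (1993) and Huang et al. (1999) computed fixed points of Euclidean contractions by the ellipsoid method. Anagnostides et al. (2026) used the ellipsoid method for stable points. These algorithms query the underlying map. We borrow the geometry of the cut from the fixed-point methods, together with the shallow-cut update of Grötschel et al. (1993). Simplices have also been used to find cuts from noisy function values (Agarwal et al. 2013). Our selection rule adapts the barycentric reasoning of Knaster et al. (1929) and of monotone operator theory (Minty 1962).

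In summary, the new ingredient is a way to obtain a valid cut from historical observations spread over a region whose volume is comparable to that of the whole current ellipsoid.

## 2. Model Description

### 2.1. Model and Approximation

Decisions lie in $X\subset\mathbb R^d$ and features in $Z\subset\mathbb R^m$. Both sets are compact and convex, have nonempty interior, and are scaled to have diameter one. The case $m=0$ means that there are no features. Demand lies in a compact subset $\Omega$ of a Euclidean space and has distribution $f_D(x,z)$. The manager knows the cost $l$, the current feature $z$, the constants of Section 3.1, and the data $\{(x^i,z^i,D^i)\}_{i=1}^N$. Write

$$
\phi_{u,z'}(v)=\mathbb E_{D\sim f_D(u,z')}[l(v,D)],\qquad \phi_u=\phi_{u,z}.
$$

The stable point $x_{PS}$ and an optimal decision $x^*$ are defined by

$$
x_{PS}=\arg\min_{v\in X}\phi_{x_{PS}}(v),\qquad x^*\in\arg\min_{x\in X}\phi_x(x).
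$$

Dividing $l$ by $\gamma$ and changing the unit of demand, we take $\gamma=\beta=1$, except in Sections 3.1 and 3.4. Then $\epsilon=\rho$, $\epsilon_z=\rho_z$ and $\Delta=\sigma$.

Given weights $w^i(x,z)$, AGD uses the iteration

$$
x\leftarrow\Pi_X\big(x-\eta G^N(x;z)\big),\qquad G^N(x;z)=\sum_i w^i(x,z)\nabla_x l(x,D^i), \tag{2}
$$

where $\Pi_X$ is the Euclidean projection. We use the following weights instead.

**Definition 1 (Barycentric weight).** Let $y_0,\dots,y_d\in X$ be affinely independent, and let

$$
S=\Big\{\sum_{j}\lambda_jy_j:\ \sum_j\lambda_j=1,\ \ \lambda_j\ge\frac1{2(d+1)}\ \text{for all } j\Big\}.
$$

Given a batch of data and $\theta>0$, let $I$ index the observations with $x^i\in S$ and $\rho_z\|z^i-z\|\le\theta$. For $i\in I$, let $\lambda^i_0,\dots,\lambda^i_d$ be the barycentric coordinates of $x^i$. The weight of observation $i$ at vertex $j$ is

$$
w^i_j=\lambda^i_j/n_j,\qquad n_j=\sum_{i\in I}\lambda^i_j .
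$$

### 2.2. Vertex Test

Barycentric weights are not local, so the weighted problem at a given vertex may be badly biased. We only need one usable vertex, and the following test finds it.

**Definition 2 (Vertex test).** Let $K\subset X$ be nonempty, compact and convex, and let $I\ne\emptyset$. For $j=0,\dots,d$, define

$$
l^i_j(v)=l(v,D^i)+\frac{\rho^2}{2}\big(\|v-y_j\|^2-\|v-x^i\|^2\big),\qquad
v_j=\arg\min_{v\in K}\sum_{i\in I}w^i_j\,l^i_j(v),
$$

$$
\Gamma_j=\sum_{i\in I}w^i_j\Big(l^i_j(v_j)-\sum_{k=0}^d\lambda^i_k\,l^i_k(v_k)\Big).
$$

The test returns the pair $(y_j,v_j)$ for an index $j$ with the largest score $\Gamma_j$.

The term added to $l$ is affine in $v$. Each $v_j$ therefore solves a strongly convex problem with fixed weights.

Algorithm 1 uses the test to shrink an ellipsoid around the stable point. Section EC.1 specifies the number of iterations $T$, the batch sizes $N_t$ and the tolerance $\theta$.

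**Algorithm 1 (Barycentric Cutting).** Split the data into disjoint batches of sizes $N_0,\dots,N_{T-1}$.

*If $\rho\ge1/2$:* let $E_0$ be a unit ball centered in $X$. For $t=0,\dots,T-1$:

1. Let $o$ be the center of $E_t$, and let $b_1,\dots,b_d$ be its principal semi-axis vectors, with $b_1$ the longest. If $\|b_1\|\le r$, exit the loop.
2. Set $y_0=o$ and $y_j=o+b_j/(2d)$ for $j=1,\dots,d$.
3. If some $y_j\notin X$, set $(y,v)=(y_j,\Pi_X y_j)$. Otherwise obtain $(y,v)$ from the vertex test on batch $t$, with $K=X\cap E_t$.
4. Let $E_{t+1}$ be the ellipsoid of Lemma EC.3 that contains $E_t\cap\{x:\langle y-v,x-y\rangle\le0\}$.

Return the projection $\hat x$ onto $X$ of the center of the last ellipsoid.

*If $\rho<1/2$:* let $o_0$ minimize $l(\cdot,D_0)$ over $X$ for any $D_0\in\Omega$, and put $R_t=(3/4)^t\min\{1,\sigma\}$. For $t=0,\dots,T-1$:

1. Keep the observations of batch $t$ with $\rho\|x^i-o_t\|\le R_t/16$ and $\rho_z\|z^i-z\|\le R_t/16$.
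2. Let $o_{t+1}$ minimize their average cost over $X\cap B(o_t,R_t)$, where $B$ denotes a closed ball.

Return $\hat x=o_T$.

If a step that needs data has no usable observation, or if $y=v$, return any point of $X$. The analysis counts these events as failures.

## 3. Convergence Analysis of the BC Algorithm

We state the assumptions in Section 3.1, the upper bound in Section 3.2 and the lower bound in Section 3.3. Section 3.4 applies the results to pricing.

### 3.1. Preliminaries

Throughout, $C$ and $c$ are positive constants that depend only on the sets $X$ and $Z$, including their dimensions. They may change from line to line. A positive number divided by zero is read as $+\infty$.

**Assumption 1 (Sensitivity).** For all $u,u'\in X$ and $z',z''\in Z$, the earth mover's distance satisfies

$$
W_1\big(f_D(u,z'),f_D(u',z'')\big)\le\epsilon\|u-u'\|+\epsilon_z\|z'-z''\| .
$$

For $z'=z''$ this is the $\epsilon$-sensitivity used by Liu and Zhang (2023). The second term quantifies what nearby features reveal about the current one.

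**Assumption 2 (Strongly convex cost).** The cost is continuous on $X\times\Omega$ and $\gamma$-strongly convex in $x$. For some $\beta>0$ and all $v,v',D,D'$,

$$
|l(v,D)-l(v',D)-l(v,D')+l(v',D')|\le\beta\|v-v'\|\,\|D-D'\| .
$$

The inequality holds whenever $\nabla_xl$ is $\beta$-Lipschitz in $D$. We do not require differentiability in $x$, and $x_{PS}$ may lie on the boundary of $X$.

**Assumption 3 (Historical data).** The observations are i.i.d., and $D^i\sim f_D(x^i,z^i)$ given $(x^i,z^i)$. The law of $(x^i,z^i)$ is at least $\kappa$ times the uniform law on $X\times Z$, for some $\kappa\in(0,1]$. The diameter of $\Omega$ is at most $\Delta$.

This is a quantitative form of the coverage and bounded-range conditions in Liu and Zhang (2023). The density of past decisions need not be known, smooth or bounded above.

### 3.2. Convergence Under Strongly Convex Condition

We begin with a deterministic property of the vertex test. Define the error of observation $i$ by

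$$
\psi_i(v)=l(v,D^i)-l(x_{PS},D^i)-\phi_{x^i}(v)+\phi_{x^i}(x_{PS}),
$$

and put

$$
\mathcal E=\max_j\sum_{k=0}^d\ \sup_{v\in K}\Big|\sum_{i\in I}w^i_j\lambda^i_k\psi_i(v)\Big|,\qquad
V=\min_{i\in I}\sum_{k=0}^d\lambda^i_k\|y_k-x^i\|^2 .
$$

**Proposition 1 (Contraction at the selected vertex).** Let Assumptions 1 and 2 hold with $\rho<1$, and let $x_{PS}\in K$. The pair $(y,v)$ returned by the vertex test satisfies

$$
\|v-x_{PS}\|^2\le\rho^2\|y-x_{PS}\|^2-\rho^2(1-\rho^2)V+2\mathcal E . \tag{3}
$$

The first term is the bound that the exact best response to $y$ would satisfy. The last term contains only sampling noise and feature mismatch. There is no bias term for the distance between historical decisions and the vertices. That distance enters through $V$, with a favorable sign, which is why the algorithm can average over a large simplex.

**Theorem 1 (Distance to the stable point).** Let Assumptions 1–3 hold with $0\le\rho<1$. Let $0<r\le\min\{1,\sigma\}$ and $0<\delta\le1/8$. If

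$$
N\ge C\kappa^{-1}\Lambda(r)\log(1/\delta),
$$

then the output of Algorithm 1 satisfies $\|\hat x-x_{PS}\|\le r$ with probability at least $1-\delta$. The algorithm solves at most $C\log(2/(\alpha r))$ strongly convex programs.

The bound has two parts. The factor $(\sigma/(\alpha r))^2$ in (1) is the number of relevant observations needed to detect a change of size $\alpha r$ in the best response. The remaining factors are the reciprocal of the fraction of data that is relevant. The relevant region extends about $r/\rho$ in one decision direction, $r\sqrt\alpha/\rho$ in the other $d-1$, and $\alpha r/\rho_z$ in each feature direction.

### 3.3. Optimality of the Sample Size

The next result shows that every factor in (1) is needed.

**Theorem 2 (Necessary sample size).** Let $0\le\rho<1$, $\rho_z\ge0$, $\sigma>0$, $0<r\le c\min\{1,\sigma\}$ and $0<\delta\le1/8$. Let $(x^i,z^i)$ be uniform on $X\times Z$. There are two models satisfying Assumptions 1–3, with scalar demand and the same quadratic cost, such that the following holds. If

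$$
N\le c\,\Lambda(r)\log(1/\delta),
$$

then every estimator $\hat x$ has $\mathbb P(\|\hat x-x_{PS}\|>r)>\delta$ in at least one of the two models.

Hence, for any fixed coverage constant $\kappa$, the minimax sample size is

$$
\Theta\big(\Lambda(r)\log(1/\delta)\big),
$$

uniformly in $r,\delta,\rho,\rho_z$ and $\sigma$. The two models in the proof differ only at decisions inside an ellipsoid whose foci are their stable points and whose eccentricity is $\rho$. The short axes of this ellipsoid explain the factor $\sqrt\alpha$ in (1).

### 3.4. The Price-Adjustment Cost Model

We return to the original units. Combining Theorem 1 with the bound of Perdomo et al. (2020, Theorem 4.3) gives a finite-sample version of Corollary 2 of Liu and Zhang (2023).

**Corollary 1 (Distance to an optimal decision).** In the setting of Theorem 1, let $l$ be $L_D$-Lipschitz in $D$. With probability at least $1-\delta$,

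$$
\|\hat x-x^*\|\le r+2L_D\epsilon/\gamma .
$$

Now consider $d$ products with fixed order quantities $q_k$, prices $p\in X$ and reference prices $\tilde p$. Up to terms that do not depend on $p$, the newsvendor cost with price adjustment is

$$
l(p,D)=-\sum_{k=1}^dp_k\min\{D_k,q_k\}+\frac\gamma2\|p-\tilde p\|^2. \tag{4}
$$

**Corollary 2 (Sample size for stable prices).** Let Assumptions 1 and 3 hold with $\epsilon<\gamma$. Then Theorem 1 applies to (4) with $\beta=1$. For a single product, the sufficient sample size is

$$
\frac{C}{\kappa}\cdot\frac{\Delta^2\log(1/\delta)}{(\gamma-\epsilon)^2r^2}\Big(1+\frac{\epsilon}{\gamma r}\Big)\Big(1+\frac{\epsilon_z}{(\gamma-\epsilon)r}\Big)^m .
$$

For one product, the factor $1+\epsilon/(\gamma r)$ is the cost of relying on historical prices. It does not blow up as $\epsilon$ approaches $\gamma$.

## 4. Value of the Vertex Test

We next ask whether better weights could make AGD equally reliable. Call weights *demand-free* if they are nonnegative, sum to one, and depend only on $(x,z)$ and $\{(x^i,z^i)\}_{i=1}^N$. This class includes nearest-neighbor weights and nonnegative kernel weights with any metric and bandwidth chosen without the demands. It excludes trees fitted to the demands.

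**Theorem 3 (Limit of demand-free weights).** Let $d\ge2$, $1/2\le\rho<1$, $X=B(0,1/2)$ and $0<r\le\min\{1,\sigma\}/56$. Let $(x^i,z^i)$ be uniform on $X\times Z$, and suppose that

$$
N\le c\,\Lambda(r)/\sqrt\alpha .
$$

For any demand-free weights, there is a model satisfying Assumptions 1–3, with quadratic cost and $\|x_{PS}\|=2r$, in which the following hold with probability greater than $1/100$.

(a) The AGD step (2) from $x=0$ strictly increases the distance to $x_{PS}$, for every $\eta>0$.

(b) If the weights are continuous in $x$, then (2) has a fixed point at distance greater than $2r$ from $x_{PS}$.

Thus, when $\rho$ is close to one, there are sample sizes at which BC succeeds with high probability while AGD with continuous demand-free weights, started at a wrong point, can remain there.

## 5. Conclusion

We determined the minimax sample size for locating a stable decision from historical data throughout the range $\rho<1$. The upper bound rests on a vertex test that recovers the contraction of the best-response map from widely spread observations.

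The result has several limits. The constants depend on the dimensions, and we have not optimized them. The algorithm needs valid bounds on the model parameters. The stable point generally differs from the optimal decision, as Corollary 1 reflects. Finally, the lower bound uses demand that can rise with price. The sensitivity assumption permits this, but downward-sloping demand may allow smaller samples. That case, and adaptation to an unknown $\rho$, are natural next questions.

---

# E-Companion

## EC.1. Description of Parameters

Let $r_X>0$ be the radius of a largest ball contained in $X$. Let $\nu<1$ be the volume ratio of Lemma EC.3, and let $C_1$ be a sufficiently large constant depending only on $X$ and $Z$. In both cases below, put $\delta_t=2^{t-T}\delta$, so that $\sum_{t<T}\delta_t\le\delta$.

For $\rho\ge1/2$, set

$$
a=\frac1{4d(d+1)},\qquad h=\frac{ar\sqrt\alpha}{2},\qquad \theta=\frac{a^2\alpha r}{128}.
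$$

Let $T$ be the least nonnegative integer with $\nu^T\le r(r_Xh)^{d-1}$, and set

$$
N_t=\Big\lceil \frac{C_1}{\kappa\,\nu^{t}}\Big(\frac\sigma{\alpha r}\Big)^2\Big(1+\frac{\rho_z}{\alpha r}\Big)^m\log\frac1{\delta_t}\Big\rceil .
$$

For $\rho<1/2$, let $T$ be the least nonnegative integer with $R_T\le r$, and set

$$
N_t=\Big\lceil \frac{C_1}{\kappa}\Big(\frac\sigma{R_t}\Big)^2\Big(1+\frac{\rho}{R_t}\Big)^d\Big(1+\frac{\rho_z}{R_t}\Big)^m\log\frac1{\delta_t}\Big\rceil .
$$

The quantities inside the ceilings are at least one, so rounding at most doubles them.

## EC.2. Proofs

We first record three standard facts.

**Lemma EC.1.** Let Assumptions 1 and 2 hold.

(a) If $F$ is continuous and $1$-strongly convex on a compact convex set, with minimizer $v$, then $F(y)\ge F(v)+\frac12\|y-v\|^2$ on that set. If two such functions differ by a $\tau$-Lipschitz function, their minimizers are within distance $\tau$.

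(b) The function $\phi_{u,z'}-\phi_{u',z''}$ is Lipschitz with constant $\rho\|u-u'\|+\rho_z\|z'-z''\|$.

(c) If $\rho<1$, the stable point exists and is unique.

*Proof.* For $0<s<1$, strong convexity gives

$$
F(v)\le F(v+s(y-v))\le(1-s)F(v)+sF(y)-\tfrac12s(1-s)\|y-v\|^2 .
$$

Rearranging, dividing by $s$ and letting $s\to0$ proves the first claim. Adding this claim for two functions with minimizers $v,v'$ gives $\|v-v'\|^2\le\tau\|v-v'\|$, which completes (a).

The function $D\mapsto l(v,D)-l(v',D)$ is $\|v-v'\|$-Lipschitz. Its expectations under two laws therefore differ by at most $\|v-v'\|$ times their $W_1$ distance, which proves (b).

By (a) and (b), $u\mapsto\arg\min_X\phi_u$ is a $\rho$-contraction of $X$. This proves (c). ∎

**Lemma EC.2.** Condition on $(x^i,z^i)_{i\in I}$. Fix real coefficients $\omega_i$ and a set $K\subset X$ that contains $x_{PS}$ and has diameter at most $2R$. Let

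$$
\zeta_i(v)=l(v,D^i)-l(x_{PS},D^i)-\phi_{x^i,z^i}(v)+\phi_{x^i,z^i}(x_{PS}).
$$

For $0<\delta'\le1/2$, with probability at least $1-\delta'$,

$$
\sup_{v\in K}\Big|\sum_{i\in I}\omega_i\zeta_i(v)\Big|\le C\sigma R\|\omega\|_2\sqrt{\log(1/\delta')}.
$$

*Proof.* The variables $\zeta_i(v)-\zeta_i(v')$ are independent and centered. Each lies in an interval of length $\sigma\|v-v'\|$. By Hoeffding's lemma, the increments of $Y_v=\sum_i\omega_i\zeta_i(v)$ have sub-Gaussian norm at most $M\|v-v'\|$, where $M=C\sigma\|\omega\|_2$.

For such a process, Dudley's tail bound (Vershynin 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-s^2}$,

$$
\sup_{v,v'\in K}|Y_v-Y_{v'}|\le CM\Big(\int_0^\infty\sqrt{\log\mathcal N(K,\tau)}\,d\tau+s\operatorname{diam}K\Big),
$$

where $\mathcal N$ is the covering number. The integral is at most $CR\sqrt d$. Use $Y_{x_{PS}}=0$ and take $s^2=\log(2/\delta')$. ∎

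**Lemma EC.3 (Shallow cut).** Let $E$ be an ellipsoid with center $o$, let $y\in o+(E-o)/(2d)$, and let $g\ne0$. Then $E\cap\{x:\langle g,x-y\rangle\le0\}$ lies in an explicit ellipsoid of volume $\nu\operatorname{vol}(E)$, where $\nu\le e^{-1/(8(d+1))}$ depends only on $d$.

*Proof.* After an affine change of coordinates, $E$ is the unit ball and the halfspace is contained in $\{x_1\le1/(2d)\}$. For $d=1$, take the interval $[-1,1/2]$, so that $\nu=3/4$.

For $d\ge2$, put $\tau=1/(2(d+1))$ and take

$$
\Big\{x:\ \frac{(x_1+\tau)^2}{(1-\tau)^2}+\frac{d^2-1}{d^2-1/4}\sum_{k\ge2}x_k^2\le1\Big\}.
$$

Replacing the sum by its upper bound $1-x_1^2$ gives a convex quadratic in $x_1$. This quadratic equals one at $x_1=-1$ and at $x_1=1/(2d)$, which proves the inclusion. The volume ratio is

$$
\nu=(1-\tau)\Big(1+\frac{3}{4(d^2-1)}\Big)^{(d-1)/2}\le\exp\Big(-\frac1{2(d+1)}+\frac3{8(d+1)}\Big).\qquad∎
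$$

### Proof of Proposition 1

*Step 1: the selected score is nonnegative.* Since $n_jw^i_j=\lambda^i_j$ and $\sum_j\lambda^i_j=1$,

$$
\sum_jn_j\Gamma_j=\sum_{i\in I}\Big(\sum_j\lambda^i_jl^i_j(v_j)-\sum_k\lambda^i_kl^i_k(v_k)\Big)=0 .
$$

All $n_j$ are positive, so the largest score is nonnegative.

*Step 2: an inequality for one observation.* Fix $i\in I$. Write $u=x^i$, $\lambda_k=\lambda^i_k$ and $\bar v=\sum_k\lambda_kv_k\in X$. Apply Lemma EC.1(a) to $\phi_{x_{PS}}$, and then Lemma EC.1(b):

$$
\phi_u(\bar v)-\phi_u(x_{PS})\ge\tfrac12\|\bar v-x_{PS}\|^2-\rho\|u-x_{PS}\|\,\|\bar v-x_{PS}\|\ge-\tfrac{\rho^2}2\|u-x_{PS}\|^2. \tag{EC.1}
$$

Strong convexity gives

$$
\sum_k\lambda_k\phi_u(v_k)\ge\phi_u(\bar v)+\tfrac12\sum_k\lambda_k\|v_k-\bar v\|^2. \tag{EC.2}
$$

Because $\sum_k\lambda_k(y_k-u)=0$, we also have

$$
\sum_k\lambda_k\big(\|v_k-y_k\|^2-\|v_k-u\|^2\big)=\sum_k\lambda_k\big(\|y_k-u\|^2-2\langle v_k-\bar v,\,y_k-u\rangle\big). \tag{EC.3}
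$$

Add $\rho^2/2$ times (EC.3) to (EC.2). Then use (EC.1) and the inequality

$$
\tfrac12\|v_k-\bar v\|^2-\rho^2\langle v_k-\bar v,y_k-u\rangle\ge-\tfrac{\rho^4}2\|y_k-u\|^2 .
$$

The result is

$$
\sum_k\lambda_k\Big[\phi_u(v_k)+\tfrac{\rho^2}2\big(\|v_k-y_k\|^2-\|v_k-u\|^2\big)\Big]\ge\phi_u(x_{PS})-\tfrac{\rho^2}2\|u-x_{PS}\|^2+\tfrac{\rho^2(1-\rho^2)}2V .
$$

By definition, $l(v_k,D^i)=\phi_u(v_k)+l(x_{PS},D^i)-\phi_u(x_{PS})+\psi_i(v_k)$. Moreover, for every $j$,

$$
l(x_{PS},D^i)-\tfrac{\rho^2}2\|u-x_{PS}\|^2=l^i_j(x_{PS})-\tfrac{\rho^2}2\|y_j-x_{PS}\|^2 .
$$

Substituting these two identities gives

$$
\sum_k\lambda^i_kl^i_k(v_k)\ge l^i_j(x_{PS})-\tfrac{\rho^2}2\|y_j-x_{PS}\|^2+\tfrac{\rho^2(1-\rho^2)}2V+\sum_k\lambda^i_k\psi_i(v_k). \tag{EC.4}
$$

*Step 3: averaging.* Let $F_j=\sum_iw^i_jl^i_j$. Averaging (EC.4) with the weights $w^i_j$ yields

$$
F_j(v_j)-\Gamma_j\ge F_j(x_{PS})-\tfrac{\rho^2}2\|y_j-x_{PS}\|^2+\tfrac{\rho^2(1-\rho^2)}2V-\mathcal E .
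$$

Since $x_{PS}\in K$, Lemma EC.1(a) gives $F_j(x_{PS})\ge F_j(v_j)+\frac12\|v_j-x_{PS}\|^2$. For the selected index we have $\Gamma_j\ge0$, and (3) follows. ∎

### Proof of Theorem 1

**Case 1: $\rho\ge1/2$.** We show that, with probability at least $1-\delta$, every ellipsoid generated by the algorithm satisfies

$$
X\cap B(x_{PS},h)\subset E_t. \tag{EC.5}
$$

This holds for $t=0$ because $X\subset E_0$. Condition on the batches before $t$. Suppose that (EC.5) holds and that the longest semi-axis of $E_t$ has length $R>r$.

If some vertex lies outside $X$, then $y\ne v$, and the halfspace in step 4 of the algorithm contains $X$ by the projection inequality. So (EC.5) is preserved.

Otherwise the simplex lies in $X$. The set $K=X\cap E_t$ contains $x_{PS}$ and has diameter at most $2R$. Both $K$ and the simplex are determined by the earlier batches.

*Step 1: the number of usable observations.* By Lemma EC.3, the product of the semi-axis lengths of $E_t$ is $\nu^t$. The set $S$ is a copy of the simplex scaled by $1/2$, so

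$$
\operatorname{vol}(S)=\frac{\nu^t}{d!\,(4d)^d}.
$$

For $s\le1$, the set $Z\cap B(z,s)$ contains $z+s(Z-z)$. Each observation of the batch therefore belongs to $I$ with probability at least

$$
\kappa\,\frac{\operatorname{vol}(S)}{\operatorname{vol}(X)}\min\{1,\theta/\rho_z\}^m\ge c\,\kappa\,\nu^t\Big(1+\frac{\rho_z}{\alpha r}\Big)^{-m}.
$$

Let $n=|I|$. The Chernoff bound gives $\mathbb P(n<\mathbb En/2)\le e^{-\mathbb En/8}$. Since $\sigma/(\alpha r)\ge1$, for large $C_1$ we have, with probability at least $1-\delta_t/2$,

$$
n\ge c\,C_1\Big(\frac{\sigma}{\alpha r}\Big)^2\log\frac1{\delta_t}. \tag{EC.6}
$$

*Step 2: the error $\mathcal E$.* Condition also on the decisions and features of batch $t$, and assume (EC.6). Lemma EC.1(b) gives $|\psi_i-\zeta_i|\le2R\theta$ on $K$.

For fixed $j$ and $k$, the coefficients $\omega_i=w^i_j\lambda^i_k$ are nonnegative and sum to at most one. Each is at most $1/n_j\le2(d+1)/n$. Hence $\|\omega\|_2^2\le2(d+1)/n$.

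Apply Lemma EC.2 to all $(d+1)^2$ pairs $(j,k)$, with $\delta'=\delta_t/(2(d+1)^2)$. Since $\sum_{i,k}w^i_j\lambda^i_k=1$, with probability at least $1-\delta_t/2$,

$$
\mathcal E\le2R\theta+C\sigma R\sqrt{\frac{\log(1/\delta_t)}{n}}\le\frac{a^2\alpha rR}{64}+\frac{C\alpha rR}{\sqrt{C_1}}\le\frac{a^2\alpha R^2}{16},
$$

where the last inequality holds for large $C_1$.

*Step 3: validity of the cut.* For every $i\in I$,

$$
\sum_k\lambda^i_k\|y_k-x^i\|^2=\sum_{j<k}\lambda^i_j\lambda^i_k\|y_j-y_k\|^2\ge\lambda^i_0\lambda^i_1\frac{R^2}{4d^2}\ge a^2R^2 .
$$

Thus $V\ge a^2R^2$. Also, $\rho^2(1-\rho^2)=\rho^2(1+\rho)\alpha\ge3\alpha/8$. Proposition 1 now gives

$$
\|v-x_{PS}\|^2\le\|y-x_{PS}\|^2-\frac{a^2\alpha R^2}{4}\le\|y-x_{PS}\|^2-h^2 .
$$

In particular, $g=y-v$ is nonzero. Expanding the squares,

$$
\langle g,y-x_{PS}\rangle\ge\tfrac12\big(\|g\|^2+h^2\big)\ge h\|g\| .
$$

The halfspace $\{x:\langle g,x-y\rangle\le0\}$ therefore contains $B(x_{PS},h)$, and (EC.5) is preserved. The conditional probability of failure at iteration $t$ is at most $\delta_t$, and these probabilities sum to at most $\delta$.

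*Step 4: accuracy.* The set $X\cap B(x_{PS},h)$ contains $x_{PS}+h(X-x_{PS})$, and hence a ball of radius $r_Xh$. Under (EC.5), every semi-axis of $E_t$ has length at least $r_Xh$. If the algorithm reaches $E_T$, its longest semi-axis is at most $\nu^T/(r_Xh)^{d-1}\le r$. The same bound holds at an early exit. So the last center is within $r$ of $x_{PS}$, and projection onto $X$ does not increase this distance.

*Step 5: total sample size.* If $T=0$, no data are used. Otherwise, minimality of $T$ gives $\nu^{-(T-1)}<r^{-1}(r_Xh)^{-(d-1)}$. Therefore

$$
\sum_{t<T}\nu^{-t}\log\frac1{\delta_t}\le\nu^{-(T-1)}\sum_{s\ge1}\nu^{s-1}\Big(\log\frac1\delta+s\log2\Big)\le\frac{C\log(1/\delta)}{r\,(r\sqrt\alpha)^{d-1}} .
$$

Since $\rho\ge1/2$, this gives $\sum_tN_t\le C\kappa^{-1}\Lambda(r)\log(1/\delta)$. Finally, $T\le C\log(2/(\alpha r))$, and each iteration solves at most $d+1$ programs.

**Case 2: $\rho<1/2$.** We show by induction that $\|o_t-x_{PS}\|\le R_t$. The function $l(\cdot,D_0)-\phi_{x_{PS}}$ is $\sigma$-Lipschitz. Lemma EC.1(a) and $\operatorname{diam}X=1$ then give the claim for $t=0$.

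Assume the claim at $t$, and condition on the earlier batches. By the scaling argument of Step 1, each observation is kept with probability at least

$$
\kappa\min\{1,R_t/(16\rho)\}^d\,\min\{1,R_t/(16\rho_z)\}^m .
$$

Let $n$ be the number kept. Since $R_t\le\sigma$, the Chernoff bound gives $n\ge cC_1(\sigma/R_t)^2\log(1/\delta_t)$ with probability at least $1-\delta_t/2$. Apply Lemma EC.2 with $\omega_i=1/n$ and $K=X\cap B(o_t,R_t)$. For large $C_1$, with total probability at least $1-\delta_t$,

$$
\sup_{v\in K}\Big|\frac1n\sum_i\zeta_i(v)\Big|\le\frac{R_t^2}{16}.
$$

Every kept observation satisfies $\rho\|x^i-x_{PS}\|+\rho_z\|z^i-z\|\le5R_t/8$. Let $s=\|o_{t+1}-x_{PS}\|$. Add the inequalities of Lemma EC.1(a) for the sample average on $K$ and for $\phi_{x_{PS}}$ on $X$, and apply Lemma EC.1(b). This gives

$$
s^2\le\tfrac58R_ts+\tfrac1{16}R_t^2 ,
$$

which implies $s\le3R_t/4=R_{t+1}$. Hence $\|o_T-x_{PS}\|\le r$ with probability at least $1-\delta$.

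For $t<T$ we have $R_t>r(4/3)^{T-1-t}$. Summing the geometric series as in Step 5,

$$
\sum_tN_t\le\frac C\kappa\Big(\frac\sigma r\Big)^2\Big(1+\frac\rho r\Big)^d\Big(1+\frac{\rho_z}r\Big)^m\log\frac1\delta\le\frac C\kappa\Lambda(r)\log\frac1\delta .
$$

The number of programs is $T+1\le C\log(2/r)$. ∎

### Proof of Theorem 2

We use Le Cam's two-point method. Translate $X$ so that $B(0,r_X)\subset X$. Put $b=3r$ and $y=be_1$, where $e_1$ is the first unit vector. Choose $c$ small enough that $b\le\min\{r_X,\sigma/8\}$.

*Step 1: the two models.* Let $\Omega=[-\sigma/2,\sigma/2]$ and $l(x,D)=\frac12\|x\|^2-Dx_1$. Assumption 2 holds. For $\mu\in[0,b]$, let $Q_\mu$ have density

$$
\frac1\sigma\Big(1+\frac{4\mu}\sigma\operatorname{sign}(D)\Big),\qquad D\in\Omega .
$$

Its mean is $\mu$, so the best response to $Q_\mu$ is $\mu e_1$. The family is stochastically increasing in $\mu$, so $W_1(Q_\mu,Q_{\mu'})=|\mu-\mu'|$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

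$$
\mathrm{KL}(Q_\mu\|Q_{\mu'})\le\frac{16(\mu-\mu')^2/\sigma^2}{1-16\mu'^2/\sigma^2}\le\frac{22(\mu-\mu')^2}{\sigma^2}. \tag{EC.7}
$$

Model $j\in\{0,1\}$ has $f_D(u,z')=Q_{\mu_j(u,z')}$, where

$$
\mu_0(u,z')=\min\{b,\ \rho\|u\|+\rho_z\|z'-z\|\},
$$

$$
\mu_1(u,z')=\max\{\mu_0(u,z'),\ b-\rho\|u-y\|-\rho_z\|z'-z\|\}.
$$

Both functions take values in $[0,b]$. Minima and maxima preserve Lipschitz bounds, so Assumption 1 holds. Since $\mu_0(0,z)=0$ and $\mu_1(y,z)=b$, the stable points are $0$ and $y$, which are $3r$ apart.

*Step 2: where the models differ.* Considering the cases $\mu_0<b$ and $\mu_0=b$ separately, we find

$$
\mu_1-\mu_0=\big(b-\rho\|u\|-\rho\|u-y\|-2\rho_z\|z'-z\|\big)^+ .
$$

Because $\|u\|+\|u-y\|\ge b$, this difference is at most $\alpha b$. It vanishes unless

$$
\rho\big(\|u\|+\|u-y\|\big)<b\qquad\text{and}\qquad 2\rho_z\|z'-z\|<\alpha b .
$$

For $\rho>0$, the first condition describes an ellipsoid with foci $0$ and $y$. Its long axis has length $b/\rho$, and its other axes have length $b\sqrt{1-\rho^2}/\rho\le b\sqrt{2\alpha}/\rho$. Each coordinate of $X$ and $Z$ ranges over an interval of length at most one. The uniform probability of the region where the models differ is therefore at most

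$$
C\min\Big\{1,\frac b\rho\Big\}\min\Big\{1,\frac{b\sqrt{2\alpha}}\rho\Big\}^{d-1}\min\Big\{1,\frac{\alpha b}{\rho_z}\Big\}^m\le\frac{C}{\Lambda(r)}\Big(\frac{\sigma}{\alpha r}\Big)^2 .
$$

This bound also holds for $\rho=0$. By (EC.7), the laws $P_0,P_1$ of the full data set satisfy $\mathrm{KL}(P_0\|P_1)\le CN/\Lambda(r)$.

*Step 3: testing.* The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) states that, for every event $A$,

$$
P_0(A)+P_1(A^c)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)} .
$$

Take $A=\{\|\hat x\|>r\}$, and note that $A^c\subset\{\|\hat x-y\|>r\}$. If the estimator fails with probability at most $\delta$ in both models, then

$$
\frac{CN}{\Lambda(r)}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta ,
$$

where the last inequality uses $\delta\le1/8$. For small $c$ this contradicts the bound on $N$. Independent randomization does not change the divergence, so randomized estimators are covered. ∎

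### Proof of Corollary 1

In the original units, optimality of $x^*$, Lemma EC.1(a) and Assumption 1 give

$$
\phi_{x^*}(x^*)\le\phi_{x_{PS}}(x_{PS})\le\phi_{x_{PS}}(x^*)-\frac\gamma2\|x^*-x_{PS}\|^2\le\phi_{x^*}(x^*)+L_D\epsilon\|x^*-x_{PS}\|-\frac\gamma2\|x^*-x_{PS}\|^2 .
$$

Hence $\|x^*-x_{PS}\|\le2L_D\epsilon/\gamma$. This is the argument of Perdomo et al. (2020). The triangle inequality and Theorem 1 complete the proof. ∎

### Proof of Corollary 2

The cost (4) is continuous and $\gamma$-strongly convex. The map $D\mapsto(\min\{D_k,q_k\})_{k\le d}$ is $1$-Lipschitz, so the Cauchy–Schwarz inequality gives Assumption 2 with $\beta=1$. Substitute $\rho=\epsilon/\gamma$, $\rho_z=\epsilon_z/\gamma$ and $\sigma=\Delta/\gamma$ into (1). ∎

### Proof of Theorem 3

*Step 1: four models.* Put $b=2r$, $\Omega=B(0,\sigma/2)\subset\mathbb R^d$ and $l(x,D)=\frac12\|x\|^2-\langle D,x\rangle$. For $e\in\{\pm e_1,\pm e_2\}$, define

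$$
\mu_e(u,z')=\min\{8b,\ \rho\|u+be\|+\rho_z\|z'-z\|\}-b .
$$

In model $e$, demand at $(u,z')$ is $(\mu_e(u,z')+\sigma\xi/4)e$, where $\xi$ is an independent uniform sign. It lies in $\Omega$ because $|\mu_e|\le7b\le\sigma/4$. Coupling the signs verifies Assumption 1, and Assumption 2 is immediate. Since $\mu_e(-be,z)=-b$, the stable point is $-be$. The approximate gradient is

$$
G^N(x;z)=x-Y(x)e,\qquad Y(x)=\sum_iw^i(x,z)\big(\mu_e(x^i,z^i)+\sigma\xi_i/4\big).
$$

Suppose that $Y(0)>0$. The step from $0$ then moves along $+e$, which gives (a). If the weights are continuous, the function $\tau\mapsto Y(\tau e)-\tau$ either vanishes at some $\tau\in(0,1/2]$ or is positive at $\tau=1/2$. In both cases $\tau e$ is a fixed point of (2), which gives (b). It remains to show that $\mathbb P(Y(0)>0)>1/100$ in one of the four models.

*Step 2: the average bias.* Let $\bar\mu=\frac14\sum_e\mu_e$ and $H(u)=\frac14\sum_e\|u+be\|$. For four nonnegative numbers $p_e$ we have $\frac14\sum_e\min\{8b,p_e\}\ge\min\{2b,\frac14\sum_ep_e\}$. Hence

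$$
\bar\mu(u,z')\ge\min\{b,\ \rho H(u)+\rho_z\|z'-z\|-b\}.
$$

The triangle inequality in the plane gives

$$
\tfrac12\big(\|u+be_k\|+\|u-be_k\|\big)\ge\big(b^2+\|u\|^2-u_k^2\big)^{1/2}.
$$

At least one $k\in\{1,2\}$ has $u_k^2\le\|u\|^2/2$, so

$$
H(u)\ge\tfrac12\Big(b+\sqrt{b^2+\|u\|^2/2}\Big)\ge b .
$$

It follows that $\bar\mu\ge-\alpha b$ everywhere. Define the window

$$
W=\{(u,z'):\ \|u\|\le10b\sqrt\alpha,\ \ \rho_z\|z'-z\|\le2\alpha b\}.
$$

We claim that $\bar\mu\ge\alpha b$ outside $W$. If the feature condition fails, this follows from $H\ge b$. If $\|u\|>10b\sqrt\alpha$, then $\alpha\le1/2$ gives $\sqrt{1+50\alpha}\ge1+8\alpha$. Therefore $\rho H(u)\ge(1-\alpha)(1+4\alpha)b\ge(1+\alpha)b$, as required.

*Step 3: the window contains few observations.* Let $n$ count the observations in $W$. Then

$$
\mathbb En\le CN(r\sqrt\alpha)^d\Big(1+\frac{\rho_z}{\alpha r}\Big)^{-m}\le\frac{CN\sqrt\alpha}{\Lambda(r)}\Big(\frac\sigma{\alpha r}\Big)^2 .
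$$

For small $c$, Markov's inequality shows that $n<(\sigma/(16\alpha b))^2$ with probability at least $1/2$. Fix decisions and features with this property.

Write $w^i=w^i(0,z)$, and let $\omega$ be the total weight in $W$. These quantities are the same in all four models. By Step 2, some $e$ satisfies

$$
\sum_iw^i\mu_e(x^i,z^i)\ge\alpha b(1-2\omega).
$$

*Step 4: the noise.* The sum $U=\sum_iw^i\xi_i$ is symmetric, with $\mathbb EU^2=\|w\|_2^2$ and $\mathbb EU^4\le3\|w\|_2^4$. The Paley–Zygmund inequality gives

$$
\mathbb P\big(U\ge\|w\|_2/2\big)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.
$$

On this event, $Y(0)\ge\alpha b(1-2\omega)+\sigma\|w\|_2/8$ in model $e$. The right side is positive if $\omega\le1/2$. If $\omega>1/2$, the Cauchy–Schwarz inequality gives $\|w\|_2\ge\omega/\sqrt n>8\alpha b/\sigma$, so it is again positive.

The four probabilities $\mathbb P(Y(0)>0)$ thus sum to at least $\frac12\cdot\frac3{32}$. One of them is at least $3/256>1/100$. ∎
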